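\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}

\renewcommand{\Re}{\mathop{\mathrm{Re}}}
\renewcommand{\Im}{\mathop{\mathrm{Im}}}
\newcommand{\diag}{\mathop{\mathrm{diag}}}
\newcommand{\sgn}{\mathop{\mathrm{sgn}}}
\newcommand{\range}{\mathop{\mathrm{range}}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}{Example}[section]

\begin{document}

\begin{frontmatter}

\title{The Sharp Conditioning Exponent of Polar Decompositions in an Indefinite Inner Product Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a Euclidean space, the unitary factor $W$ of a polar decomposition $F=WS$ has condition number $\kappa(W)=1$. In an indefinite inner product space this factor may fail to exist, and it can be arbitrarily ill conditioned even when $\kappa(F)\le3$. Sui and Gondolo restored existence for nonsingular $F$ by means of a generalized matrix sign function. Here we show that a sign function adapted to $F$ also controls the conditioning. For the real symmetric or complex Hermitian inner product defined by $\diag(I_p,-I_q)$, $p\ge q$, every nonsingular $F$ has a decomposition of their form with $\kappa(W)\le C_\nu\,\kappa(F)^\nu$, where $\nu=\min(p+q-1,2q)$ and $C_\nu$ depends only on $\nu$. The factors can be chosen to be smooth functions on the set of all nonsingular matrices. The exponent $\nu$ is the best possible for every $(p,q)$. For fixed $K$, the worst case over $\kappa(F)\le K$ of the smallest attainable $\kappa(W)$ grows like $(K+o(1))^\nu$ as $\nu\to\infty$. The upper bound holds with $\nu=n-1$ for any scalar product defined by a unitary $n\times n$ matrix, provided $F$ equals its double adjoint, and it is again sharp for complex symmetric forms.
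\end{abstract}

\end{frontmatter}

\section{Introduction}

Throughout, $\mathbb{K}$ is $\mathbb{R}$ or $\mathbb{C}$. A nonsingular matrix $N\in\mathbb{K}^{n\times n}$ determines a scalar product and an adjoint,
\begin{align}
[x,y]_N=x^\#Ny,\qquad B^{[N]}=N^{-1}B^\#N .
\end{align}
Here $B^\#$ is the transpose $B^T$ if the form is bilinear and the conjugate transpose $B^*$ if it is sesquilinear. One calls $B$ $N$-selfadjoint when $B^{[N]}=B$ and $N$-unitary when $B^{[N]}B=I$. Without a prefix, ``unitary'' means $B^*B=I$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\kappa(B)=\|B\|\,\|B^{-1}\|$.

The classical polar decomposition $F=WS$ of a nonsingular matrix has three basic properties. It always exists, it depends smoothly on $F$, and $\kappa(W)=1$.

For other scalar products, most work has concerned existence. The $H$-polar decompositions of~\cite{Bolshakov1997} have $W$ $N$-unitary and $S$ $N$-selfadjoint, for a Hermitian $N=H$. The generalized polar decomposition of~\cite{Higham2005,Mackey2006,Higham2010} also requires, for nonsingular $F$, that the eigenvalues of $S$ lie in the open right half-plane. Neither exists for every nonsingular $F$, a fact that matters, for example, in bimetric gravity~\cite{Deffayet2012}. Sui and Gondolo~\cite{SuiGondolo} removed the obstruction by taking
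\begin{align}
\label{eq:SG}
A=F^{[N]}F,\qquad \Sigma=\sigma(A),\qquad S=(\Sigma A)^{1/2},\qquad W=FS^{-1},
\end{align}
where $\sigma$ is any generalized matrix sign function. Then $W^{[N]}W=\Sigma^{-1}$. Their theorem leaves the choice of $\sigma$ free and does not estimate the factors.

Less is known about the other two properties. The decompositions that persist under small perturbations are characterized in~\cite{MeeRanRodman2000}, and stable computation is studied in~\cite{Benner2021}. Condition numbers of hyperbolic eigenvector matrices are bounded in~\cite{Slapnicar1999,Veselic2000} under definiteness assumptions. We know of no earlier bound on $\kappa(W)$ in terms of $\kappa(F)$ that is valid for all nonsingular $F$ in an indefinite inner product space. If $W$ is required to be $N$-unitary, there is no such bound even among the $2\times2$ matrices for which $W$ exists (Example~\ref{exmp:plane}).

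In this paper, we use the freedom in $\sigma$ to recover smoothness and conditioning together, and we determine how good the conditioning can be. We assume that $N$ is unitary, which ties the norm to the scalar product and includes the standard examples. For a real symmetric or complex Hermitian form with inertia $(p,q)$, $p\ge q$, put $\nu=\min(n-1,2q)$. For other forms put $\nu=n-1$. We construct a decomposition~(\ref{eq:SG}), with $\sigma$ depending on $F$, that is smooth on the set of all nonsingular $F$ with $(F^{[N]})^{[N]}=F$ and satisfies
\begin{align}
\label{eq:main}
\kappa(W)\le C_\nu\,\kappa(F)^\nu .
\end{align}
For instance, $\kappa(W)\le C\kappa(F)^2$ in a Minkowski space of any dimension, with an absolute constant $C$.

For real symmetric, complex Hermitian and complex symmetric forms we prove matching lower bounds. They hold for a class of decompositions that contains all those mentioned above. Let $\Gamma_N(K)$ be the supremum over $\kappa(F)\le K$ of the infimum of $\kappa(W)$ in this class. For these three kinds of forms we obtain
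\begin{align}
\label{eq:Gamma}
c_\nu K^\nu\le\Gamma_N(K)\le C_\nu K^\nu,
\qquad
\lim_{\nu\to\infty}\Gamma_N(K)^{1/\nu}=K
\qquad(K\ge1),
\end{align}
with positive constants that depend only on $\nu$.

Several ingredients have precedents. The absence of an analytic square root on an annulus was used in~\cite{Halmos1953} to construct invertible operators without square roots, and our second lower bound is a quantitative relative of that construction. Matrices with very large principal square roots appear in~\cite{Pal2016}. Resolvent estimates by function theory are well known in the disc (see, e.g.,~\cite{DaviesSimon2006}). Bounds governed by the inertia were obtained for the Kreiss matrix theorem in~\cite{Nguyen2026}. Our smooth choice of $\sigma$ is in the spirit of the continuous substitute for the Jordan decomposition in~\cite{PettetSouto2013}.

Section~\ref{sec:definitions} fixes the terminology, and Section~\ref{sec:sign} describes the sign functions we use. The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:rect} treats rectangular matrices and two scalar products. Section~\ref{sec:exmp} contains comments and examples.

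\section{Preliminary definitions}
\label{sec:definitions}

From now on $N$ is unitary, so that $B^{[N]}$ and $B$ have the same singular values. We call $F\in\mathbb{K}^{n\times n}$ \emph{admissible} if it is nonsingular and $(F^{[N]})^{[N]}=F$. The second condition is automatic when $N^\#=\pm N$. For admissible $F$, the matrix $A=F^{[N]}F$ is $N$-selfadjoint.

\begin{defn}(the exponent $\nu$)
\label{defn:nu}
An \emph{inner product} is a real symmetric bilinear form or a complex Hermitian sesquilinear form. Its \emph{index} $q$ is the smaller of the numbers of positive and negative eigenvalues of $N$. We set $\nu=\min(n-1,2q)$ for an inner product, and $\nu=n-1$ for every other scalar product.
\end{defn}

Since $N$ and $-N$ have the same adjoint, we may assume that the matrix of an inner product has $q$ negative eigenvalues. A real inner product is extended to $\mathbb{C}^n$ as $x^*Ny$. We use two standard facts~\cite[Chapter~5]{Gohberg2005}. An $N$-selfadjoint matrix has at most $q$ eigenvalues in the open upper half-plane. It also has a $q$-dimensional invariant subspace of $\mathbb{C}^n$ on which $x^*Nx\le0$ (Pontryagin's theorem).

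A generalized matrix sign function~\cite[Definition~3.2]{SuiGondolo} is a primary matrix function $\sigma$ with three properties for every nonsingular $B$: the spectrum of $\sigma(B)$ lies on the unit circle, $\sigma(\bar B)=\overline{\sigma(B)}$, and $\sigma(B)B$ has no negative eigenvalue. For admissible $F$, Theorem~4.1 in~\cite{SuiGondolo} shows that the matrices~(\ref{eq:SG}), with the principal square root, have entries in $\mathbb{K}$, that $S$ is $N$-selfadjoint and commutes with $\Sigma$, and that $W^{[N]}W=\Sigma^{-1}$. We call~(\ref{eq:SG}) the \emph{$\sigma$-polar decomposition} of $F$.

Our lower bounds apply to the following larger class.

\begin{defn}(weak polar decomposition)
\label{defn:weak}
A factorization $F=WS$ of an admissible matrix is a weak polar decomposition if $S$ is $N$-selfadjoint, and $W^{[N]}W$ commutes with $S$ and has all its eigenvalues on the unit circle.
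\end{defn}

Every $\sigma$-polar, $H$-polar or generalized polar decomposition of a nonsingular matrix is of this kind. This is the class used in the definition of $\Gamma_N(K)$.

\section{Sector sign functions}
\label{sec:sign}

We use sign functions that are constant on sectors. Arguments are taken in $(-\pi,\pi]$, and \emph{the ray $\theta$} is the set $\{te^{i\theta}:t\ge0\}$.

\begin{defn}(sector sign function)
Given angles $0<\theta_1<\dots<\theta_h<\pi$ and weights $\rho_k\ge0$ with $\sum_k\rho_k=1$, let
\begin{align}
\sigma_\rho(\lambda)=\exp\Big(-i\pi\sgn(\arg\lambda)\sum_{k:\ \theta_k<|\arg\lambda|}\rho_k\Big),\qquad\lambda\ne0,
\end{align}
with all derivatives set to zero.
\end{defn}

This function is unimodular and commutes with conjugation. It equals $1$ near the positive axis and $-1$ near the negative axis. It turns a nonreal $\lambda$ towards the positive axis through an angle at most $\pi$, so $\sigma_\rho(\lambda)\lambda$ is never negative. Hence it defines a generalized matrix sign function. If one weight equals $1$, its only values are $\pm1$.

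Let $g_\theta(\lambda)=(-e^{-i\theta}\lambda)^{-1/2}$, which is analytic off the ray $\theta$. The formula $\mu^{-1/2}=\frac2\pi\int_0^\infty(t^2+\mu)^{-1}dt$ gives
\begin{align}
\label{eq:integral}
g_\theta(\lambda)=\frac2\pi\,e^{i\theta/2}\int_0^\infty\frac{z}{z^2-\lambda}\,\frac{dt}{t},\qquad z=te^{i\theta/2}.
\end{align}

\begin{pro}
\label{pro:rays}
There are smooth functions $a_\theta(\rho)$ and $b_\theta(\rho)$, indexed by $\theta\in\{\pm\theta_1,\dots,\pm\theta_h\}$, with $|a_{\pm\theta_k}|,|b_{\pm\theta_k}|\le\pi\rho_k/4$ and the following property. If $F$ is admissible and $A$ has no eigenvalue on the rays $\pm\theta_k$ with $\rho_k>0$, then the $\sigma_\rho$-polar decomposition of $F$ satisfies
\begin{align}
\label{eq:rays}
W=\sum_\theta a_\theta\,Fg_\theta(A),\qquad W^{-1}=\sum_\theta b_\theta\,g_\theta(A)F^{[N]},
\end{align}
where the terms with $\rho_k=0$ are omitted.
\end{pro}

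\begin{proof}
Put $g(\lambda)=(\sigma_\rho(\lambda)\lambda)^{-1/2}$ and $\tilde g(\lambda)=1/(\lambda g(\lambda))$. Then $W=Fg(A)$ and $W^{-1}=\tilde g(A)F^{[N]}$. Off the rays, $g$ is locally a unimodular constant times a branch of $\lambda^{-1/2}$. On crossing a ray $\theta=\pm\theta_k$ it is multiplied by $e^{i\pi\rho_k/2}$ or its inverse, while $g_\theta$ is multiplied by $-1$.

Let $a_\theta$ be the jump of $g$ divided by the jump of $g_\theta$. This ratio is constant along the ray, is smooth in $\rho$, and has modulus $\frac12|e^{i\pi\rho_k/2}-1|\le\pi\rho_k/4$. The function $g-\sum a_\theta g_\theta$ has no jumps, so it extends analytically to $\mathbb{C}\setminus\{0\}$. It is $O(|\lambda|^{-1/2})$ at $0$ and at $\infty$, and therefore vanishes. The same argument applies to $\tilde g$.
\end{proof}

For complex bilinear forms a single ray is enough. If the ray $\theta$ contains no eigenvalue of $A$, then $S=e^{i(\theta-\pi)/2}g_\theta(A)^{-1}$ is a polynomial in $A$, hence $N$-selfadjoint, and $S^2=A$. Thus $W=FS^{-1}$ is $N$-unitary, and
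\begin{align}
\label{eq:oneray}
\kappa(W)=\|Fg_\theta(A)\|\,\|g_\theta(A)F^{[N]}\| .
\end{align}

We say that a ray is \emph{$\eta$-free} for a nonsingular matrix if it makes an angle greater than $\eta$ with every eigenvalue.

\section{Upper bounds for square matrices}
\label{sec:upper}

The main estimate concerns a pair of matrices and involves no scalar product. In bases of eigenvectors the terms of~(\ref{eq:rays}) are harmless, but those bases may be arbitrarily ill conditioned. We show that every large gap between their singular values can be narrowed at little cost.

\begin{pro}
\label{pro:gaps}
Let $X=U'\Lambda U^{-1}$ and $Y=U\Lambda U'^{-1}$, where $U,U',\Lambda\in\mathbb{C}^{n\times n}$ are nonsingular and $\Lambda$ is diagonal, and let $\kappa(X),\kappa(Y)\le K$. Let $e^{v_1}\le\dots\le e^{v_n}$ and $e^{w_1}\le\dots\le e^{w_n}$ be the singular values of $U$ and $U'$. Assume that at most $\nu$ of the gaps
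\begin{align}
\gamma_k=(v_{k+1}-v_k)+(w_{k+1}-w_k),\qquad1\le k<n,
\end{align}
are nonzero. If the rays $\theta$ and $\theta'$ are $\eta$-free for $A=YX$, where $0<\eta<\pi$, and $\beta\ge1/\sin(\eta/2)$, then (with $0^0=1$)
\begin{align}
\label{eq:gaps}
\|Xg_\theta(A)\|\,\|g_{\theta'}(A)Y\|\le16\beta^2(20\nu\beta)^{2\nu}K^\nu .
\end{align}
\end{pro}

\begin{proof}
Write $D_v=\diag(e^{v_j})$ and $D_w=\diag(e^{w_j})$. After unitary changes of basis in the domain and the range of $X$, we have $U=D_vQ$ and $U'=D_wQ'$ with $Q,Q'$ unitary. We shall modify $v$ and $w$ while keeping $X$ and $Y$ fixed. For the current $v,w$, define
\begin{gather}
\hat X=D_w^{-1}XD_v,\qquad\hat Y=D_v^{-1}YD_w,\qquad\hat A=\hat Y\hat X,\\
P(z)=\begin{pmatrix}zI\\ \hat X\end{pmatrix}(z^2I-\hat A)^{-1}\begin{pmatrix}zI&-\hat Y\end{pmatrix},\\
\Omega_1=\hat Xg_\theta(\hat A),\qquad\Omega_2=g_{\theta'}(\hat A)\hat Y .
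\end{gather}
Here $z=te^{i\theta/2}$ or $z=te^{i\theta'/2}$ with $t>0$. The matrix $P(z)$ is the projection with range $\{(zx,\hat Xx)\}$ and kernel $\{(\hat Yy,zy)\}$. By~(\ref{eq:integral}), each $\Omega_j$ is, up to a unimodular factor, $2/\pi$ times the integral of an off-diagonal block of $P(z)$ with respect to $dt/t$.

\emph{The initial values.} At the start, $\hat X=Q'\Lambda Q^*$ and $\hat Y=Q\Lambda Q'^*$. For each diagonal entry $s$ of $\Lambda$, the angle between $z^2$ and $s^2$ exceeds $\eta$, so
\begin{align}
\label{eq:angle}
|z^2-s^2|\ge(|z|^2+|s|^2)/\beta .
\end{align}
The matrix $P(z)$ is unitarily similar to a direct sum of $2\times2$ matrices of norm $(|z|^2+|s|^2)/|z^2-s^2|$. Hence initially
\begin{align}
\label{eq:initial}
\|P(z)\|\le\beta,\qquad\|\Omega_1\|=\|\Omega_2\|=1 .
\end{align}
By~(\ref{eq:angle}), all singular values of $\hat X/z-z\hat Y^{-1}$ are at least $2/\beta$. Take $t^2=\|X\|/\|Y^{-1}\|$ and compare the $k$th smallest singular values in
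\begin{align}
D_w(\hat X/z-z\hat Y^{-1})=(X/z-zY^{-1})D_v .
\end{align}
This gives $e^{w_k-v_k}\le\beta(\|X\|\|Y^{-1}\|)^{1/2}$ for all $k$. By symmetry, $e^{v_k-w_k}\le\beta(\|Y\|\|X^{-1}\|)^{1/2}$. Therefore
\begin{align}
\label{eq:balance}
|(v_{k+1}-v_k)-(w_{k+1}-w_k)|\le\log(\beta^2K).
\end{align}

\emph{Narrowing one gap.} If $\nu=0$, then $D_v$ and $D_w$ are scalar and the left side of~(\ref{eq:gaps}) equals $1$. Otherwise put $L=20\nu\beta$ and $\gamma_*=\log(L^2K)$. For each $k$ with $\gamma_k>\gamma_*$ in turn, subtract $\tau=(\gamma_k-\gamma_*)/2$ from $v_j$ and $w_j$ for all $j>k$. This step replaces $\gamma_k$ by $\gamma_*$ and leaves the other consecutive differences unchanged. By~(\ref{eq:balance}), $v$ and $w$ remain nondecreasing.

We estimate the effect of one step, assuming that before it $\|P(z)\|\le2\beta$ for all $z$ under consideration. Let $E$ be the orthogonal projection onto the first $k$ coordinates, $E'=I-E$, $\mathcal{E}=E\oplus E$, and $\mathcal{E}'=E'\oplus E'$. Then
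\begin{align}
\|E'\hat XE\|\le\|X\|e^{v_k-w_{k+1}},\qquad\|E'\hat X^{-1}E\|\le\|X^{-1}\|e^{w_k-v_{k+1}} .
\end{align}
The product of these two norms is at most $Ke^{-\gamma_k}=\delta^2$, where $\delta=e^{-\tau}/L$. The same holds for $\hat Y$. Since $\int_0^\infty\min(a/t,bt)\,dt/t=2\sqrt{ab}$, the function
\begin{align}
\epsilon(t)=\max_{B\in\{\hat X,\hat Y\}}\min\big(t^{-1}\|E'BE\|,\ t\,\|E'B^{-1}E\|\big)
\end{align}
satisfies
\begin{align}
\label{eq:eps}
\epsilon(t)\le\delta,\qquad\int_0^\infty\epsilon(t)\,\frac{dt}{t}\le4\delta .
\end{align}

The range of $P=P(z)$ contains the two $k$-dimensional subspaces
\begin{align*}
\{(x,\hat Xx/z):Ex=x\}\qquad\text{and}\qquad\{(z\hat X^{-1}y,y):Ey=y\}.
\end{align*}
On one of them, call it $\mathcal{G}_1$, we have $\|\mathcal{E}'\xi\|\le\epsilon\|\xi\|$, where $\epsilon=\epsilon(t)$. Using $\hat Y$ in the same way, we find a $k$-dimensional subspace $\mathcal{G}_2$ of the kernel with this property.

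Let $\xi=\xi_1+\xi_2$ with $\xi_j\in\mathcal{G}_j$. A projection other than $0$ and $I$ satisfies $\|I-P\|=\|P\|$ (see~\cite{Szyld2006}), so $\|\xi_j\|\le2\beta\|\xi\|$. Hence $\|\mathcal{E}'\xi\|\le4\beta\epsilon\|\xi\|\le\|\xi\|/5$, and $\|\xi\|\le2\|\mathcal{E}\xi\|$. By counting dimensions, $\mathcal{E}$ maps $\mathcal{G}_1\oplus\mathcal{G}_2$ onto $\range(\mathcal{E})$. The identity $\mathcal{E}'P\mathcal{E}\xi=\mathcal{E}'\xi_1-\mathcal{E}'P\mathcal{E}'\xi$ now gives
\begin{align}
\label{eq:corner}
\|\mathcal{E}'P(z)\mathcal{E}\|\le2(2\beta+8\beta^2)\epsilon(t)\le20\beta^2\epsilon(t).
\end{align}
Integrating and using~(\ref{eq:eps}), we also get $\|E'\Omega_jE\|\le160\beta^2\delta/\pi$.

The step conjugates $\hat X$, $\hat Y$ and $\Omega_j$ by $\Delta=E+e^\tau E'$, and it conjugates $P(z)$ by $\Delta\oplus\Delta$. For any matrix $B$,
\begin{align}
\Delta B\Delta^{-1}=e^{-\tau}B+(1-e^{-\tau})(EBE+E'BE')+(e^\tau-e^{-\tau})E'BE,
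\end{align}
so $\|\Delta B\Delta^{-1}\|\le\|B\|+e^\tau\|E'BE\|$, and likewise with $\mathcal{E}$ in place of $E$. Since $e^\tau\delta=1/L$, the step increases $\|P(z)\|$ by at most $\beta/\nu$ and $\|\Omega_j\|$ by at most $8\beta/(\pi\nu)$.

\emph{Conclusion.} There are at most $\nu$ steps. By~(\ref{eq:initial}) and induction, the assumption $\|P(z)\|\le2\beta$ holds throughout. At the end $\|\Omega_j\|\le1+8\beta/\pi\le4\beta$ and $\sum_k\gamma_k\le\nu\gamma_*$. Since $Xg_\theta(A)=D_w\Omega_1D_v^{-1}$ and $g_{\theta'}(A)Y=D_v\Omega_2D_w^{-1}$, the left side of~(\ref{eq:gaps}) is at most
\begin{align*}
16\beta^2e^{w_n-v_1}e^{v_n-w_1}=16\beta^2e^{\sum_k\gamma_k}\le16\beta^2(L^2K)^\nu .
\end{align*}
This is~(\ref{eq:gaps}).
\end{proof}

\begin{thm}
\label{thm:upper}
Let a unitary matrix $N\in\mathbb{K}^{n\times n}$ define a scalar product, let $\nu$ be as in Definition~\ref{defn:nu}, and let $C_\nu=(13(\nu+2))^{4\nu+4}$.
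\begin{enumerate}
\item[(a)] Every admissible $F$ has a $\sigma$-polar decomposition with $\Sigma^2=I$ and $\kappa(W)\le C_\nu\kappa(F)^\nu$.
\item[(b)] One can assign to each admissible $F$ a sector sign function $\sigma_F$, depending only on the characteristic polynomial of $F^{[N]}F$, so that the factors of the $\sigma_F$-polar decomposition are $C^\infty$ functions of $F$ and $\kappa(W)\le C_\nu\kappa(F)^\nu$. Moreover, $W(L_1FL_2)=L_1W(F)L_2$ for all $N$-unitary $L_1,L_2$. If the spectrum of $F^{[N]}F$ lies in the closed right half-plane, this is the generalized polar decomposition.
\item[(c)] For a complex bilinear form, every admissible $F$ is a product $WS$ with $W$ $N$-unitary, $S$ $N$-selfadjoint, and $\kappa(W)\le C_\nu\kappa(F)^\nu$.
\end{enumerate}
\end{thm}

\begin{proof}
We first show that~(\ref{eq:gaps}) holds for $X=F$, $Y=F^{[N]}$, $K=\kappa(F)$ and any two $\eta$-free rays. With $K=\max(\kappa(X),\kappa(Y))$, both sides of~(\ref{eq:gaps}) are continuous in $(X,Y)$, and being $\eta$-free is an open condition. So we may perturb the pair. If $A=YX$ has distinct eigenvalues, write $A=U\Lambda^2U^{-1}$ and put $U'=XU\Lambda^{-1}$. Then $X$ and $Y$ have the form required in Proposition~\ref{pro:gaps}. There are only $n-1$ gaps, so this settles the case $\nu=n-1$.

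In the remaining case $N$ defines an inner product and $\nu=2q$. Now we perturb $F$ and keep $Y=N^{-1}F^*N$. The discriminant of $A$ is a polynomial in the real and imaginary parts of the entries of $F$. It is nonzero when $F$ is positive definite, has distinct eigenvalues and commutes with $N$. So we may again assume that $A$ has distinct eigenvalues $\lambda_j$.

Since $NA$ is Hermitian, the columns of $U$ satisfy $u_i^*Nu_j=0$ unless $\bar\lambda_i=\lambda_j$. Thus the nonsingular Hermitian matrix $N_0=U^*NU$ has one nonzero entry in each row. Scale the columns of $U$ so that these entries are unimodular. The Hermitian matrix $U'^*NU'=(\Lambda^*)^{-1}N_0\Lambda$ then has the same property. Both matrices are unitary and have $q$ negative eigenvalues. Hence
\begin{align}
\label{eq:rank}
U^*U-I=U^*(I-N)U-(I-N_0)
\end{align}
is a difference of two positive semidefinite matrices of rank $q$. So $U$ has at most $q$ singular values greater than $1$ and at most $q$ smaller than $1$. The same is true of $U'$. It follows that $\gamma_k=0$ for $q<k<n-q$, so at most $2q$ gaps are nonzero, and Proposition~\ref{pro:gaps} applies.

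Now put
\begin{align}
h=\nu+2,\qquad\theta_k=\frac\pi2+\frac{(2k-1)\pi}{4h}\quad(1\le k\le h),\qquad\eta=\frac{\pi}{8h},\qquad\beta=8h .
\end{align}
On the nonreal eigenvalues of $A$, the function $|\arg\lambda|$ takes at most $n$ values, and at most $q$ values for an inner product. In either case it takes fewer than $h$ values. The intervals $[\theta_k-\eta,\theta_k+\eta]$ are disjoint subsets of $(\pi/2,\pi)$. So for some $k$ both rays $\pm\theta_k$ are $\eta$-free. Call such a $k$ good.

If $\rho$ is supported on the good indices, then Proposition~\ref{pro:rays} and~(\ref{eq:gaps}) give
\begin{align}
\kappa(W)\le\frac{\pi^2}{4}\cdot1024h^2\,(160\nu h)^{2\nu}\kappa(F)^\nu\le C_\nu\kappa(F)^\nu .
\end{align}
Taking $\rho_k=1$ for one good $k$ proves (a). Using~(\ref{eq:oneray}) instead proves (c).

For (b), let $O_k$ be the open set of monic polynomials of degree $n$ whose roots are nonzero and make an angle greater than $\eta$ with both rays $\pm\theta_k$. The characteristic polynomial of $A$ lies in $\bigcup_kO_k$. Choose a smooth partition of unity $(\rho_k)$ on this union, subordinate to $(O_k)$. Evaluate it at the characteristic polynomial of $A$, and let $\sigma_F=\sigma_\rho$. The bound just proved applies.

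The matrices $g_{\pm\theta_k}(A)$ are smooth in $F$ wherever $k$ is good, and their coefficients in~(\ref{eq:rays}) vanish in a neighborhood of every other admissible $F$. So $W$ and $S=W^{-1}F$ are smooth. Replacing $F$ by $L_1FL_2$ replaces $A$ by $L_2^{-1}AL_2$ and leaves $\rho$ unchanged, which gives the transformation rule. Finally, $\sigma_\rho=1$ on the closed right half-plane without the origin, so $\Sigma=I$ when the spectrum of $A$ lies there.
\end{proof}

The constant $C_\nu$ grows quickly. The next theorem replaces it by a polynomial in $\nu$, at the cost of a fixed additional power of $\kappa(F)$.

\begin{thm}
\label{thm:poly}
There is an absolute constant $C$ such that, for every unitary $N$, every admissible $F$ has a weak polar decomposition with
\begin{align}
\kappa(W)\le C(\nu+2)^6\,\kappa(F)^{\nu+15}.
\end{align}
For real bilinear and sesquilinear forms it is a $\sigma$-polar decomposition with $\Sigma^2=I$. For complex bilinear forms $W$ is $N$-unitary.
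\end{thm}

\begin{proof}
Let $K=\kappa(F)$ and $h=\nu+2$, and let $C$ denote absolute constants. A positive scaling of $F$ does not change the factors $W$ of Section~\ref{sec:sign}. So assume $\|F^{\pm1}\|=K^{1/2}$, whence $\|A^{\pm1}\|\le K$. Put $R=K(1+1/h)$, $\alpha=\pi/(2\log R)$, and
\begin{align}
\psi(y)=\sum_{k\in\mathbb{Z}}\log\coth\frac{\alpha|y+2\pi k|}{2}.
\end{align}
This function is even, positive and $2\pi$-periodic. Its mean is $\frac12\log R$, because $\int_0^\infty\log\coth x\,dx=\pi^2/8$.

Let $B$ be a matrix with $\|B^{\pm1}\|\le K$ and eigenvalues $\mu_j$, listed with multiplicity. We claim that
\begin{align}
\label{eq:resolvent}
\|\lambda(\lambda I-B)^{-1}\|\le(h+1)\exp\sum_j\psi(\arg\lambda-\arg\mu_j).
\end{align}
Outside the annulus $R^{-1}<|\lambda|<R$, the Neumann series bounds the left side by $h+1$. The Green function of the annulus, obtained by periodizing that of a strip, is
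\begin{align}
G(e^{x+iy},e^{x'+iy'})=\frac12\sum_{k\in\mathbb{Z}}\log\frac{\cosh\alpha(y-y'+2\pi k)+\cos\alpha(x+x')}{\cosh\alpha(y-y'+2\pi k)-\cos\alpha(x-x')} .
\end{align}
It is at most $\psi(y-y')$. The function $\log\|\lambda(\lambda I-B)^{-1}\|-\sum_jG(\lambda,\mu_j)$ is subharmonic off the eigenvalues and bounded above near them. The maximum principle proves~(\ref{eq:resolvent}).

If $\nu=n-1$, let the $\mu_j$ be the eigenvalues of $A$. Otherwise $N$ defines an inner product and $\nu=2q$. In that case let $\mathcal{L}$ be a $q$-dimensional nonpositive invariant subspace of $A$. Its $N$-orthogonal complement $\mathcal{L}'=N\mathcal{L}^\perp$ is invariant and nonnegative. Let $B_1$ be the map induced by $A$ on $\mathbb{C}^n/\mathcal{L}'$, with the quotient norm, and let $B_2=A|_{\mathcal{L}}$. These maps satisfy $\|B_j^{\pm1}\|\le K$, and their eigenvalues are conjugate to each other. Let the $\mu_j$ be these $2q$ eigenvalues.

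In both cases, $\Psi(\theta)=\sum_j\psi(\theta-\arg\mu_j)$ has mean at most $a=\frac12(\nu+1)\log R$. We have $a+1\le hK$ and $e^{a+1}\le CK^{(\nu+1)/2}$. By Markov's inequality, $\Psi\le a+1$ on a fraction at least $1/(a+1)$ of all angles. So there is $\theta\in(-\pi,\pi)$ with
\begin{align}
\label{eq:theta}
e^{\Psi(\theta)}\le CK^{(\nu+1)/2},\qquad|\sin\theta|\ge\frac1{2hK}.
\end{align}
We show that, for $\lambda$ on this ray with $1/(2K)\le|\lambda|\le2K$,
\begin{align}
\label{eq:resA}
\|(A-\lambda I)^{-1}\|\le Ch^3K^6e^{\Psi(\theta)} .
\end{align}

When $\nu=n-1$ this follows from~(\ref{eq:resolvent}). In the other case, (\ref{eq:resolvent}) gives numbers $r_j\ge1$ with $\|(B_j-\lambda I)^{-1}\|\le r_j$ and $r_1r_2\le Ch^2K^2e^{\Psi(\theta)}$. Also $\|A-\lambda I\|\le3K$ and $|\Im\lambda|\ge1/(4hK^2)$.

Let $x=(A-\lambda I)u$. The bound for $B_1$ gives $u=u_1+u_2$ with $u_2\in\mathcal{L}'$ and $\|u_1\|\le r_1\|x\|$. Then $x_2=(A-\lambda I)u_2$ lies in $\mathcal{L}'$, and $\|x_2\|\le4Kr_1\|x\|$. The Cauchy--Schwarz inequality for the nonnegative form on $\mathcal{L}'$ gives
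\begin{gather}
|\Im\lambda|\,u_2^*Nu_2\le|u_2^*Nx_2|\le(u_2^*Nu_2)^{1/2}\|x_2\|,\\
\operatorname{dist}(u_2,\mathcal{L})=\max_{y\in\mathcal{L}',\,\|y\|=1}|y^*Nu_2|\le(u_2^*Nu_2)^{1/2}.
\end{gather}
So $u_2=u_3+u_4$ with $u_4\in\mathcal{L}$ and $\|u_3\|\le4hK^2\|x_2\|$. The bound for $B_2$ gives $\|u_4\|\le r_2(\|x_2\|+3K\|u_3\|)$. Altogether $\|u\|\le ChK^4r_1r_2\|x\|$, which proves~(\ref{eq:resA}).

The resolvent has norm at most $2K$ for $|\lambda|\le1/(2K)$, and at most $2/|\lambda|$ for $|\lambda|\ge2K$. So (\ref{eq:integral}), (\ref{eq:theta}) and~(\ref{eq:resA}) give
\begin{align}
\|Fg_\theta(A)\|,\ \|g_\theta(A)F^{[N]}\|\le Ch^3K^{7+(\nu+1)/2}.
\end{align}
For complex bilinear forms the theorem follows from~(\ref{eq:oneray}). For the other forms the list $(\mu_j)$ is closed under conjugation, so $-\theta$ also satisfies~(\ref{eq:theta}). Apply Proposition~\ref{pro:rays} with the single angle $|\theta|$.
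\end{proof}

\section{Lower bounds for square matrices}
\label{sec:lower}

We first construct a matrix for which the spectrum of $A$ is prescribed and the norms $\|Fg(A)\|$ can be bounded from below. For $K>1$, let $\mathbb{A}_K$ be the annulus $K^{-1}<|\lambda|<K$.

\begin{pro}
\label{pro:model}
Let $\chi$ be a real polynomial of degree $d$ with distinct roots $\lambda_1,\dots,\lambda_d\in\mathbb{A}_K$, none of them on the negative axis. Put
\begin{align}
\omega(\lambda)=\lambda^{-\lfloor d/2\rfloor}\chi(\lambda),\qquad
\mu=\min_{\partial\mathbb{A}_K}|\lambda|^{-d/2}|\chi(\lambda)|,
\end{align}
and $D=\diag(I_{\lceil d/2\rceil},-I_{\lfloor d/2\rfloor})$. There is $F\in\mathbb{R}^{d\times d}$ with $\|F^{\pm1}\|\le K^{1/2}$ such that $A=F^{[D]}F$ has the eigenvalues $\lambda_j$, and
\begin{align}
\label{eq:model}
\|Fg(A)\|\ge\frac{\mu}{2K^{1/2}\|f\|_\infty}\,\Big|\sum_{j=1}^d\frac{f(\lambda_j)g(\lambda_j)}{\omega'(\lambda_j)}\Big|
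\end{align}
for every complex function $g$ on the roots and every real Laurent polynomial $f\ne0$. Here $\|f\|_\infty=\max_{\partial\mathbb{A}_K}|f|$.
\end{pro}

\begin{proof}
Let $\mathcal{V}$ be the $d$-dimensional space of real Laurent polynomials modulo $\chi$. For $k=0,1$, define
\begin{gather}
[f_1,f_2]_k=\frac1{2\pi i}\oint_{\partial\mathbb{A}_K}\frac{\lambda^kf_1f_2}{\omega}\,\frac{d\lambda}{\lambda}=\sum_j\frac{\lambda_j^{k-1}f_1(\lambda_j)f_2(\lambda_j)}{\omega'(\lambda_j)},\\
\|f\|_k^2=\int_{\partial\mathbb{A}_K}|\lambda|^k|f|^2\,\frac{|d\lambda|}{2\pi|\lambda|}.
\end{gather}
Let $\mathcal{V}_k$ be $\mathcal{V}$ with the form $[\cdot,\cdot]_k$ and the quotient of the norm $\|\cdot\|_k$. This quotient is a Euclidean norm, because evaluation at $\lambda_j$ is bounded by Cauchy's formula.

Each pair of nonreal roots contributes inertia $(1,1)$ to both forms. Each real root is positive and contributes the sign of $\omega'(\lambda_j)$ to both, and these signs alternate. After replacing $\chi$ by $-\chi$ if necessary, both forms have the inertia of $D$. Choose orthonormal bases of $\mathcal{V}_k$ in which the forms have diagonal matrices $H_k=D|H_k|$.

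Let $B$ be the matrix of the identity map $\mathcal{V}_0\to\mathcal{V}_1$. Since $[f_1,f_2]_1=[f_1,\lambda f_2]_0$, the matrix $H_0^{-1}B^TH_1$ represents multiplication by $\lambda$ from $\mathcal{V}_1$ to $\mathcal{V}_0$. By the definition of the norms, these two matrices and their inverses have norm at most $K^{1/2}$.

Put $F=|H_1|^{1/2}B|H_0|^{-1/2}$. Then $\|F\|^2$ is the spectral radius of $(|H_0|^{-1}B^T|H_1|)B$, so $\|F\|^2\le K$. In the same way $\|F^{-1}\|^2\le K$. The matrix $F$ represents the identity map in rescaled bases in which both forms have the matrix $D$. Hence $A$ represents multiplication by $\lambda$, and its eigenvalues are the $\lambda_j$.

If $f$ has coordinates $\xi$ in the orthonormal basis of $\mathcal{V}_k$, then $\|\xi\|\le\|f\|_k$. The Cauchy--Schwarz inequality in the contour integral gives $\|H_k\xi\|\le\|f/\omega\|_k$. The rescaled coordinate vector $|H_k|^{1/2}\xi$ therefore has squared length at most $\|f\|_k\|f/\omega\|_k$.

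Let $x$ and $y$ be the rescaled coordinate vectors of $f\in\mathcal{V}_0$ and $1\in\mathcal{V}_1$. On $\partial\mathbb{A}_K$ we have $|\omega|\ge\mu$ for even $d$, and $|\omega|\ge|\lambda|^{1/2}\mu$ for odd $d$. In both cases
\begin{align}
\|x\|^2\|y\|^2\le\|f\|_0\,\|f/\omega\|_0\,\|1\|_1\,\|1/\omega\|_1\le4K\|f\|_\infty^2/\mu^2 .
\end{align}
The sum in~(\ref{eq:model}) equals $y^TDFg(A)x$, and~(\ref{eq:model}) follows.
\end{proof}

\begin{thm}
\label{thm:lower}
Let a unitary matrix $N$ define a real symmetric, complex Hermitian or complex symmetric form.
\begin{enumerate}
\item[(a)] There is $c_\nu>0$, depending only on $\nu$, such that for each $K\ge1$ some $F$ with $\kappa(F)\le K$ has $\kappa(W)\ge c_\nu K^\nu$ in all its weak polar decompositions.
\item[(b)] For $1<K_1<K$ there is $c>0$, depending only on $K$ and $K_1$, such that some $F$ with $\kappa(F)\le K$ has $\kappa(W)\ge cK_1^\nu$ in all its weak polar decompositions.
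\end{enumerate}
Consequently, both statements in~(\ref{eq:Gamma}) hold for these forms.
\end{thm}

\begin{proof}
Let $d\le\nu+1$. By the spectral theorem, or by Takagi's factorization in the complex symmetric case, a unitary change of basis over $\mathbb{K}$ brings $N$ to the form $D\oplus D'$, with $D$ as in Proposition~\ref{pro:model}. Denote the matrices in that proposition by $F_0$ and $A_0$. Put $F=F_0\oplus s_0I$, where $K^{-1/2}\le s_0\le K^{1/2}$ and $\chi(s_0^2)\ne0$. Then $\kappa(F)\le K$, and each $\lambda_j$ is a simple eigenvalue of $A$.

Let $F=WS$ be a weak polar decomposition and put $\Phi=W^{[N]}W$. Then $A=\Phi S^2$ commutes with $S$ and $\Phi$. So $S$ and $\Phi$ act on the eigenvector for $\lambda_j$ as scalars of modulus $|\lambda_j|^{1/2}$ and $1$, respectively. On the first summand, both $W$ and $(W^{[N]})^{-1}=W\Phi^{-1}$ therefore have the form $F_0g(A_0)$ with
\begin{align}
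\label{eq:modulus}
|g(\lambda_j)|=|\lambda_j|^{-1/2},\qquad j=1,\dots,d .
\end{align}
Hence
\begin{align}
\label{eq:reduction}
\kappa(W)\ge\min_g\|F_0g(A_0)\|^2,
\end{align}
where the minimum is over all $g$ satisfying~(\ref{eq:modulus}).

(a) Take $d=\nu+1$, $s=\lfloor d/2\rfloor$, and $\chi(\lambda)=\prod_{j=1}^d(\lambda-t^j)$. For $f=1$, the $j$th term of the sum in~(\ref{eq:model}) has modulus $a_j=t^{j(s-1/2)}/|\chi'(t^j)|$. As $t\to\infty$, we have $a_{j+1}/a_j\sim t^{s+1/2-j}$. So we can fix $t>1$, depending only on $d$, such that $a_{s+1}>\sum_{j\ne s+1}a_j$. The sum is then bounded away from zero uniformly in $g$.

For $K\ge2t^d$ we have $\mu\ge2^{-d}K^{d/2}$. Thus~(\ref{eq:model}) and~(\ref{eq:reduction}) give $\kappa(W)\ge c_\nu K^{d-1}$. For smaller $K$, take $F=I$, use $\kappa(W)\ge1$, and decrease $c_\nu$.

(b) Put $b=K/K_1$. For odd $m$, take $d=2m+1$ and
\begin{align}
\chi(\lambda)=(\lambda-1)(\lambda^m-b^m)(\lambda^m-b^{-m}).
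\end{align}
No root is negative, and $\mu\ge\frac12(K^{1/2}-K^{-1/2})K^m$ for large $m$. Let $F_m$ and $A_m$ be the matrices given by Proposition~\ref{pro:model}. We claim that $K_1^{-m}\min_g\|F_mg(A_m)\|$ is bounded away from zero. The claim implies (b): use~(\ref{eq:reduction}) for the largest odd $m$ with $2m\le\nu$, and take $F=I$ if $\nu<2$.

Suppose instead that $K_1^{-m}\|F_mg_m(A_m)\|\to0$ along a subsequence, with $g_m$ satisfying~(\ref{eq:modulus}). By~(\ref{eq:model}), for every fixed real Laurent polynomial $f$,
\begin{align}
\label{eq:limit}
(b^m-b^{-m})\sum_j\frac{f(\lambda_j)g_m(\lambda_j)}{\omega'(\lambda_j)}\longrightarrow0 .
\end{align}
Here $\omega'(1)=2-b^m-b^{-m}$, and $\omega'(\lambda)=\pm m(b^m-b^{-m})(\lambda-1)/\lambda$ at the $m$ equally spaced roots on the circle $|\lambda|=b^{\pm1}$.

Pass to a further subsequence such that $g_m(1)\to\zeta$, with $|\zeta|=1$, and such that the measures $\frac1m\sum g_m(\lambda_j)\delta_{\lambda_j}$ on each of the two circles converge weakly. By~(\ref{eq:modulus}), the limits have a density $g$ with respect to normalized arc length, and $|g|\le|\lambda|^{-1/2}$ almost everywhere. Now~(\ref{eq:limit}) becomes
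\begin{align}
\label{eq:cauchy}
\zeta f(1)=\frac1{2\pi i}\oint_{\partial\mathbb{A}_b}\frac{f(\lambda)g(\lambda)}{\lambda-1}\,d\lambda .
\end{align}

Taking $f=(\lambda-1)\lambda^k$, $k\in\mathbb{Z}$, shows that $g$ has the same Laurent coefficients on the two circles. The common Laurent series defines an analytic function $\hat g$ in $\mathbb{A}_b$. Its Fej\'er means $p_l$ satisfy $|\lambda p_l^2|\le1$ on both circles, and hence between them. So $|\lambda\hat g^2|\le1$ in $\mathbb{A}_b$. Taking $f=1$ in~(\ref{eq:cauchy}), and expanding $1/(\lambda-1)$ on each circle, gives $\hat g(1)=\zeta$.

By the maximum principle, $\lambda\hat g^2$ is a nonzero constant. This is impossible, since the winding number of $\lambda\hat g^2$ along the unit circle is odd. The claim follows.

Finally, the two-sided bound in~(\ref{eq:Gamma}) follows from (a) and Theorem~\ref{thm:upper}. The limit follows from (b), Theorem~\ref{thm:poly} and $\Gamma_N(1)\ge1$.
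\end{proof}

\section{Upper bounds for rectangular matrices}
\label{sec:rect}

Let unitary matrices $M\in\mathbb{K}^{m\times m}$ and $N\in\mathbb{K}^{n\times n}$, with $m\ge n$, define two scalar products of the same kind (both bilinear or both sesquilinear). For $F\in\mathbb{K}^{m\times n}$, write $F^{[M,N]}=N^{-1}F^\#M$. Call $F$ admissible if $(F^{[M,N]})^{[N,M]}=F$ and $A=F^{[M,N]}F$ is nonsingular.

By Theorem~5.1 in~\cite{SuiGondolo} and its proof, $A$ is then $N$-selfadjoint, and the formulas~(\ref{eq:SG}) with this $A$ give $F=WS$ with $S$ $N$-selfadjoint and $W^{[M,N]}W=\Sigma^{-1}$. Let $\kappa(W)$ be the ratio of the largest to the smallest of the $n$ singular values of $W$, and put
\begin{align}
K_F=\|F\|\,\|FA^{-1}\| .
\end{align}
For square matrices, $K_F=\kappa(F)$.

\begin{thm}
\label{thm:rect}
Let $\nu=\min(n-1,2q)$ if $M$ and $N$ define inner products whose larger index is $q$, and let $\nu=n-1$ otherwise. Every admissible $F\in\mathbb{K}^{m\times n}$ has a $\sigma$-polar decomposition with $\Sigma^2=I$ and $\kappa(W)\le C_\nu K_F^\nu$. There is also a choice of sector sign functions $\sigma_F$ for which the same bound holds and the factors are $C^\infty$ functions of $F$.
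\end{thm}

\begin{proof}
Let $X$ be $F$ regarded as a map from $\mathbb{C}^n$ onto $\range(F)$, and let $Y$ be the restriction of $F^{[M,N]}$ to $\range(F)$. Then $YX=A$ and $Y^{-1}=FA^{-1}$, while $X^{-1}$ is a restriction of $A^{-1}F^{[M,N]}=(FA^{-1})^{[M,N]}$. So $\kappa(X),\kappa(Y)\le K_F$. If $W$ is regarded as a map onto $\range(F)$, then~(\ref{eq:rays}) holds with $X$ and $Y$ in place of $F$ and $F^{[N]}$.

The proof of Theorem~\ref{thm:upper} now applies, with two adjustments in the case of inner products. First, to see that the discriminant of $A$ is not identically zero, let $F$ map an orthonormal eigenbasis of $N$ to orthonormal eigenvectors of $M$ multiplied by distinct positive numbers.

Second, with $U'=FU\Lambda^{-1}$, the matrix $N_0'=U'^*MU'=(\Lambda^*)^{-1}N_0\Lambda$ is again Hermitian and unitary. Choose $\varepsilon=\pm1$ so that $\varepsilon M$ has at most $q$ negative eigenvalues. The same is then true of $\varepsilon N_0'$. Replace~(\ref{eq:rank}) by
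\begin{align}
U'^*U'-I=U'^*(I-\varepsilon M)U'-(I-\varepsilon N_0'),
\end{align}
and treat $U$ in the same way with the appropriate sign of $N$. Again at most $2q$ gaps are nonzero.
\end{proof}

\section{Comments and examples}
\label{sec:exmp}

\subsection{On the role of the sign function}

A sign is needed for conditioning even when it is not needed for existence.

\begin{exmp}
\label{exmp:plane}
Consider the real inner product with $N=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. For $0<\epsilon\le1$,
\begin{align}
F=\begin{pmatrix}\epsilon^2&1\\-1&1\end{pmatrix}
=\begin{pmatrix}\epsilon&0\\0&1/\epsilon\end{pmatrix}\begin{pmatrix}\epsilon&1/\epsilon\\-\epsilon&\epsilon\end{pmatrix}
=\begin{pmatrix}0&1\\-1&0\end{pmatrix}\begin{pmatrix}1&-1\\\epsilon^2&1\end{pmatrix},
\end{align}
and $\kappa(F)\le3$. The eigenvalues of $A$ are $(\epsilon\pm i)^2$, so $A$ has exactly two real square roots. The first factorization is therefore, up to a common sign, the only $H$-polar decomposition of $F$. It has $\kappa(W)=\epsilon^{-2}$. The second factorization has $\Sigma=-I$ and $\kappa(W)=1$. It is the one produced by Theorem~\ref{thm:upper} for small $\epsilon$.
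\end{exmp}

In general the sign function must also be allowed to depend on $F$.

\begin{pro}
Let $N=\begin{pmatrix}0&I_3\\I_3&0\end{pmatrix}$ define a sesquilinear form. For every fixed generalized matrix sign function $\sigma$, the number $\kappa(W)$ in the $\sigma$-polar decomposition is unbounded on some compact set of nonsingular matrices.
\end{pro}

\begin{proof}
Suppose not, and put $g(\lambda)=(\sigma(\lambda)\lambda)^{-1/2}$. Let $B$ be upper bidiagonal, with distinct nonzero diagonal entries $a,b,c$ and with ones on the superdiagonal. For $F=B\oplus I_3$ one finds $W=Bg(B)\oplus g(B^*)$. Since $|\det W|=1$, we have $\|W\|\le\kappa(W)$.

The $(1,3)$ entry of $g(B)$ is the divided difference $g[a,b,c]$, which is therefore bounded on compact subsets of $\mathbb{C}\setminus\{0\}$. Thus $|g[a,b]-g[a,c]|=O(|b-c|)$, and $g$ is analytic in $\mathbb{C}\setminus\{0\}$. The unimodular function $\lambda g^2$ is then constant, which is impossible because its winding number along the unit circle is odd.
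\end{proof}

\subsection{On the exponent}

For decompositions with $\Sigma^2=I$, the exponent $2$ for Lorentzian inner products can be seen in a simple matrix.

\begin{exmp}
Consider the real inner product and the matrices
\begin{align}
N=\begin{pmatrix}0&0&1\\0&1&0\\1&0&0\end{pmatrix},\quad
F=\begin{pmatrix}0&t&0\\1/t&0&0\\0&0&1\end{pmatrix},\quad
A=\begin{pmatrix}0&t&0\\0&0&t\\1/t^2&0&0\end{pmatrix},
\end{align}
with $t\ge1$. Then $\kappa(F)=t^2$ and $A^3=I$. Put $\zeta=e^{2\pi i/3}$. In a real weak polar decomposition with $(W^{[N]}W)^2=I$, we have $W=Fg(A)$, where $g(1)=\pm1$ and $\bar\zeta g(\zeta)$ is a fourth root of unity. The $(1,3)$ entry of $W$ is $\frac13t^2\big(g(1)+2\Re(\bar\zeta g(\zeta))\big)$, an odd multiple of $t^2/3$. The same holds for $(W^{[N]})^{-1}$. Therefore $\kappa(W)\ge\kappa(F)^2/9$.
\end{exmp}

For inner products, the assumption that $N$ is unitary only fixes the norm. If $N$ is any nonsingular real symmetric or Hermitian matrix, our results hold with condition numbers measured in the norm $(x^*|N|x)^{1/2}$, where $|N|=(N^2)^{1/2}$.

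We do not claim that the exponent $n-1$ is optimal for scalar products outside Theorem~\ref{thm:lower}, such as skew-symmetric ones. We also do not know whether~(\ref{eq:main}) holds with a constant that is polynomial in $\nu$.

\end{document}
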